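\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\by}{\mathbf{y}}

\begin{document}

\title{The Sharp Tradeoff Between Support Size and a Vanishing Capacity Gap for the Binomial Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity-achieving input of the binomial channel with $n$ trials is known to have at least order $\sqrt{n\log\log n}$ mass points. We determine, up to a factor $1+o(1)$, the least number of mass points of an input whose mutual information is within $\varepsilon$ of capacity, as $n\to\infty$ and $\varepsilon\to0$ at any rate. This number is
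\[
(1+o(1))\Big(\frac12\sqrt{n\ell}-\frac{\ell^2}{6\pi^2}\Big),\qquad
\ell=\min\Big\{\log\frac1\varepsilon,\ \Big(\frac{3\pi^2}{4}\Big)^{2/3}n^{1/3}\Big\}.
\]
The order $\sqrt{n\log\log n}$ corresponds to $\varepsilon=1/\log n$. As $\varepsilon$ decreases, the count passes through an explicit crossover and saturates at $\frac38(3\pi^2/4)^{1/3}n^{2/3}$, which is also the asymptotic support size of the optimal input. The lower bound rests on a pointwise comparison of the optimal output with a digamma reference. The upper bound uses total positivity and trigonometric quadrature.
\end{abstract}

\section{Introduction}
The binomial channel with $n$ trials has transition probabilities
\[
b_y(x)=\binom ny x^y(1-x)^{n-y},\qquad x\in[0,1],\quad y\in\{0,\dots,n\}.
\]
Let $I(P)$ be the mutual information under the input law $P$. Let $C(n)=\max_PI(P)$, attained by the input $P^*$ with output $Q^*$. Our subject is
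\[
K_\varepsilon(n)=\min\{|\supp P|:\ I(P)\ge C(n)-\varepsilon\}.
\]
Since $P^*$ is unique, $K_0(n)=|\supp P^*|$.

Zieder \emph{et al.}~\cite{Zieder} bounded $K_0(n)$ between orders $\sqrt n$ and $n/2$. Baniasadi, Favano, Barletta and Dytso~\cite{BFBD} raised the lower bound to order $\sqrt{n\log\log n}$; see also~\cite{Favano}. They showed that $Q^*$ is within $O(1/\log n)$ of a Beta-binomial law in $\chi^2$ divergence, and that mixtures with few components cannot be this close. To our knowledge these are the best previous bounds for this channel.

Numerical and heuristic work~\cite{Mattingly,AM} predicts that the support size grows like the $4/3$ power of the Fisher length, which here means $n^{2/3}$. For the Gaussian channel with amplitude $A$, a lower bound of order $A^{4/3}$ was recently proved in~\cite{Firdaus}, and the exact leading term in~\cite{Li,Counting}. The corresponding law for the Poisson channel is in~\cite{Fan}. All of these results concern the exact optimizer.

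The quantity $K_\varepsilon$ was studied for the Gaussian channel by Barletta and Dytso~\cite{BD}. They found the order $A\sqrt{\log A}$ for gaps $A^{-\beta}$ with $\beta\ge1$, and bounds of orders $A\sqrt{\log A}$ and $A^{3/2}$ for the gap $e^{-A}$. We know of no result, for any of these channels, that joins the square-root-logarithmic regime to the $4/3$ law. We prove such a result for the binomial channel, with sharp constants.

\subsection{Main Contributions and Outline}
The main result, Theorem~\ref{thm:main}, gives the first-order asymptotics of $K_\varepsilon(n)$ for every sequence $\varepsilon\to0$. Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:main} states the results. There are three ingredients.

First, Theorem~\ref{thm:flat} shows that, away from the endpoints, $Q^*$ is extremely close to an explicit reference. The reference is a binomial version of Cheraghchi's digamma distribution~\cite{Cher,CR}. Flatness estimates on the same scale, with a non-sharp or unspecified constant, appear in \cite[Thm.~1]{Firdaus} and \cite[Thm.~1.8]{Fan}. As in~\cite{Firdaus}, we test the optimality conditions against an exponential weight. We use a second, translated test to obtain the sharp constant.

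Second, Theorem~\ref{thm:upper} bounds $|\supp P^*|$ from above. We prove a comparison principle modeled on the classical Markov--Stieltjes inequalities~\cite{KS} and apply it to an explicit lattice of slowly varying density. Positive quadrature and determinant comparisons are also used in~\cite{Fan}. The half-period phase shift that fixes the constant appears for the Gaussian channel in~\cite{Li}.

Third, Section~\ref{sec:approx} gives matching local bounds for approximation by finite binomial mixtures. The lower bound controls individual masses with a Fej\'er kernel, as in \cite[Lem.~6]{Firdaus}. The upper bound uses moment matching, as in~\cite{MWY}.

The remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists open questions.

\subsection{Notation}
Logarithms are natural, $\psi$ is the digamma function, $\D$ is relative entropy, and $\logit x=\log\frac x{1-x}$. Limits are taken as $n\to\infty$. Implied constants, and constants $c>0$, may depend on parameters declared fixed. For a measure $\mu$ on $[0,1]$, put
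\[
Q_\mu(y)=\int b_y\,d\mu,\qquad m_\mu(z)=\int_{(0,1)}x^z(1-x)^{n-z}\,d\mu(x)\quad(0<\re z<n).
\]
The \emph{angle} of an input $x$ is the $\theta\in[0,\pi]$ with $x=\sin^2(\theta/2)$, and we identify inputs with their angles. The angle of $y\in[0,n]$ is that of $y/n$. Define
\[
\sigma(y)=\sqrt{\frac{y(n-y)}n},\qquad
\Lambda(\theta)=\Big(\frac{3\pi}2\sqrt n\,\min\{\theta,\pi-\theta\}\Big)^{2/3},\qquad
\ell^*=\Lambda(\tfrac\pi2)=\Big(\frac{3\pi^2}4\Big)^{2/3}n^{1/3}.
\]
We write $\Lambda_y$ for the value of $\Lambda$ at the angle of $y$. Then $\Lambda_y\asymp\sigma(y)^{2/3}$, and
\begin{equation}\label{eq:Lprime}
\sigma(y)\,\frac{d\Lambda_y}{dy}=\frac{\pi}{\sqrt{\Lambda_y}},\qquad 0<y<n/2.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

\subsection{KKT Conditions and Known Estimates}
The input $P^*$ is unique, finitely supported and symmetric about $1/2$, and its support contains $0$ and $1$~\cite{Zieder}. The KKT conditions \cite[Lem.~1]{BFBD} say that
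\[
g(x):=C(n)-\D\big(b_\cdot(x)\,\|\,Q^*\big)
\]
is nonnegative on $[0,1]$ and vanishes on $\supp P^*$. For every input $P$,
\begin{equation}\label{eq:gap}
C(n)-I(P)=\int g\,dP+\D(Q_P\|Q^*).
\end{equation}

Let $B$ be the $\mathrm{Beta}(\frac12,\frac12)$ law, with density $\rho_B$. From \cite[Thms.~1--3 and Lem.~2]{BFBD} we take
\begin{equation}\label{eq:known}
C(n)=\tfrac12\log\tfrac{n\pi}{2e}+o(1),\qquad
\max_y\frac{Q^*(y)}{Q_B(y)}=O(1),\qquad
\sup_\theta P^*\big([\theta,\theta+n^{-1/2}]\big)=O(n^{-1/2}),
\end{equation}
where the last interval is an interval of angles. The orthogonal expansion in \cite[Sec.~II]{BFBD} is linear in the input. For a signed measure $\Delta$ of total mass zero it gives
\begin{equation}\label{eq:parseval}
\sum_y\frac{Q_\Delta(y)^2}{Q_B(y)}=2\sum_{k=1}^n\lambda_k\Big(\int\cos k\theta\,d\Delta\Big)^2,\qquad
\lambda_k=\prod_{j=1}^k\frac{n-j+1}{n+j}\le e^{-k^2/(n+1)}.
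\end{equation}
The bound on $\lambda_k$ follows from $\frac{1-t}{1+t}\le e^{-2t}$ with $t=\frac{2j-1}{2n+1}$.

\subsection{A Digamma Reference}
For $0<\re z<n$ define
\[
r(z)=\exp\big(-C(n)+z\psi(z)+(n-z)\psi(n-z)-n\psi(n)\big),\qquad f_P(z)=\frac{m_P(z)}{r(z)}-1 .
\]
Put $f=f_{P^*}$. On the real axis put $F=\log(1+f)$ and $w=F/f$, with $w=1$ where $f=0$. For integers $1\le y\le n-1$ put $R_y=\binom nyr(y)$, so that $Q_P(y)=R_y(1+f_P(y))$.

\begin{lemma}\label{lem:kkt}
We have $g=G+\sum_{y=1}^{n-1}F(y)b_y$, where
\[
0\le G(x)=n\sum_{k\ge n}\frac{x(1-x)^k+x^k(1-x)}k\le(1-x)^n+x^n .
\]
\end{lemma}
\begin{proof}
Let $t_y=y\psi(y)$ for $y\ge1$, and $t_0=0$. Then
\[
\log\big(Q^*(y)/\tbinom ny\big)=-C(n)+t_y+t_{n-y}-t_n+F(y).
\]
For $y=0,n$ this holds without the last term, because $g(0)=g(1)=0$. Averaging $\psi(y)=\psi(1)+\int_0^1\frac{1-t^{y-1}}{1-t}dt$ gives
\[
\sum_yt_yb_y(x)=nx\Big(\psi(1)+\sum_{k=1}^{n-1}\frac{1-(1-x)^k}k\Big)=nx\Big(\psi(n)+\log x+\sum_{k\ge n}\frac{(1-x)^k}k\Big).
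\]
Insert this identity and its mirror image into
\begin{equation}\label{eq:gexplicit}
g(x)=C(n)-nx\log x-n(1-x)\log(1-x)+\sum_yb_y(x)\log\big(Q^*(y)/\tbinom ny\big).
\end{equation}
The upper bound on $G$ follows from $n/k\le1$.
\end{proof}

Let $y=\re z\in[1,n-1]$ and $\sigma=\sigma(y)$. Stirling's expansions give, uniformly,
\begin{equation}\label{eq:stirling}
r(z)=\kappa\,m_B(z)e^{O(\sigma^{-2})},\quad
(\log r)'(y)=\logit\frac yn+O(\sigma^{-2}),\quad
(\log r)''(z)=\frac1z+\frac1{n-z}+O(\sigma^{-4}).
\end{equation}
Here $\kappa=e^{-C(n)}\sqrt{n\pi/(2e)}$, which tends to $1$ by \eqref{eq:known}. In particular $R_y\asymp Q_B(y)$, and $R_y\sim1/(\pi\sqrt n\,\sigma)$ when $\sigma\to\infty$.

\begin{lemma}\label{lem:ref}
We have $r=m_{\mu_0}$ for a measure $\mu_0=\rho(x)dx$ of mass $O(1)$. Its density is positive, symmetric about $1/2$ and nonincreasing on $(0,1/2]$. Moreover $\rho(x)\sim\rho_B(x)$ whenever $\sigma(nx)\to\infty$.
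\end{lemma}
\begin{proof}
Let $L(z)=z\psi(z+1)-\log\Gamma(z+1)$ and $q(t)=t/(e^t-1)$. Then $L(0)=0$ and $L'(z)=z\psi'(z+1)=1+\int_0^\infty e^{-zt}q'(t)dt$. Hence
\[
L(z)=z+\int_0^\infty(e^{-zt}-1)\frac{-q'(t)}t\,dt .
\]
Since $q'<0$, the L\'evy--Khintchine formula gives $e^{L(z)}=\E U^z$ for a random variable $U\in(0,e]$. Let $V$ be an independent copy of $U$. The identity
\[
\int_0^1\frac{x^z(1-x)^{n-z}\,dx}{UV\,(x/U+(1-x)/V)^{n+2}}=\frac{\Gamma(z+1)\Gamma(n-z+1)}{(n+1)!}\,U^zV^{n-z},
\]
together with $z\psi(z)=z\psi(z+1)-1$, shows that we may take $\rho(x)$ proportional to $\E[(UV)^{-1}(x/U+(1-x)/V)^{-n-2}]$. This function is convex and symmetric, hence nonincreasing on $(0,1/2]$. The mass of $\mu_0$ is $2r(0+)+\sum_yR_y=O(1)$.

For $a\ge1$, the product formula for $\Gamma$ gives $|\Gamma(a+\ii t)/\Gamma(a)|^2\le(1+t^2/(4a^2))^{-a}$. Therefore $\int|m_B(y+\ii t)|\,dt=O(\sigma m_B(y))$. Fourier inversion in the variable $\logit x$, with \eqref{eq:stirling}, now yields
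\[
x^{y+1}(1-x)^{n-y+1}\,|\rho(x)-\kappa\rho_B(x)|=O(m_B(y)/\sigma).
\]
At $y=nx$ we have $x^{y+1}(1-x)^{n-y+1}\rho_B(x)\asymp\sigma m_B(y)$. This proves the last claim.
\end{proof}

For any input $P$ not concentrated on $\{0,1\}$, the function $\log m_P$ is convex and $|m_P(z)|\le m_P(\re z)$. So \eqref{eq:stirling} implies
\begin{align}
\big(\log(1+f_P)\big)''(y)&\ge-O(\sigma^{-2}),\label{eq:semi}\\
|1+f_P(y+\ii\sigma\tau)|&\le(1+f_P(y))\,e^{(1+o(1))\tau^2/2}\qquad(\sigma\to\infty,\ \tau=o(\sigma)).\label{eq:growth}
\end{align}

\begin{lemma}\label{lem:bdd}
We have $F\le O(1)$ on $[1,n-1]$, and $|F|=O(1)$ at the integers of this interval. Consequently $w\asymp1$ at these integers, $g=O(1)$, and $Q^*\asymp Q_B$ on $\{0,\dots,n\}$.
\end{lemma}
\begin{proof}
The upper bound holds at integers by \eqref{eq:known}, and between them by \eqref{eq:semi}. Lemma~\ref{lem:kkt} gives $\sum_jF(j)b_j\ge-1$, so $\sum_j|F(j)|b_j(y/n)=O(1)$. This bounds $|F(y)|$ when $\sigma(y)$ is bounded. When $\sigma(y)$ is large, Chebyshev's inequality provides $j$ with $|j-y|\le2\sigma(y)$ and $F(j)=O(1)$. Then \eqref{eq:semi} gives $F(y)\ge2F(j)-F(2j-y)-O(1)$. Finally, $Q^*(0)=Q^*(n)=e^{-C(n)}\asymp Q_B(0)$.
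\end{proof}

\subsection{Band-Limited Approximation}
\begin{lemma}\label{lem:band}
Let $p$ be analytic near the rectangle $|\re z|\le V$, $|\im z|\le\Omega$, and suppose that $|p(z)|\le\epsilon e^{\Omega|\im z|}$ on its boundary. Put
\[
p_0(z)=\int_{-V}^Vp(t)\frac{\sin\Omega(t-z)}{\pi(t-z)}\,dt .
\]
Then $|p(z)-p_0(z)|\le(V+\Omega)\epsilon e^{\Omega|\im z|}$ at interior points whose distance from the boundary is at least $1$.
\end{lemma}
\begin{proof}
For nonreal $z$, split the sine into $e^{\pm\ii\Omega(t-z)}$. Move the two integrals to the upper and lower halves of the boundary, respectively. Exactly one of them crosses the pole, and it contributes $p(z)$. The remaining integrands are at most $\epsilon e^{\Omega|\im z|}/(2\pi)$ in modulus. Real $z$ follow by continuity.
\end{proof}

The function $p_0$ is the $L^2$ projection of $p\mathbf 1_{[-V,V]}$ onto the frequencies $[-\Omega,\Omega]$. Hence
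\begin{align}
|p_0(z)|&\le e^{\Omega|\im z|}\min\big\{\Omega\|p\|_{L^1[-V,V]},\ \sqrt\Omega\,\|p_0\|_2\big\},\label{eq:p0}\\
\Big\|\sup_{|z|\le d}|p_0(\cdot+z)-p_0|\Big\|_2&\le(e^{\Omega d}-1)\|p_0\|_2 .\label{eq:bern}
\end{align}
The second bound follows from Taylor's series and $\|p_0^{(k)}\|_2\le\Omega^k\|p_0\|_2$.

\subsection{Total Positivity}
A matrix is totally nonnegative if all its minors are nonnegative. For increasing index tuples, let $\wedge$ and $\vee$ denote the componentwise minimum and maximum. The minors of a totally nonnegative matrix $M$ satisfy
\begin{equation}\label{eq:mtp}
\det M_{\mathbf a,\by}\,\det M_{\mathbf a',\by'}\le\det M_{\mathbf a\wedge\mathbf a',\by\wedge\by'}\,\det M_{\mathbf a\vee\mathbf a',\by\vee\by'}.
\end{equation}
This is due to Skandera~\cite{Sk}. See also~\cite{KT} for strictly totally positive matrices, which are dense among the totally nonnegative ones.

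We also use the four functions theorem~\cite{AD}. It states that if nonnegative functions on a finite distributive lattice satisfy $\phi_1(\by)\phi_2(\by')\le\phi_3(\by\wedge\by')\phi_4(\by\vee\by')$ for all $\by,\by'$, then $\sum\phi_1\sum\phi_2\le\sum\phi_3\sum\phi_4$.

Put $e_{k,y}(x)=x^y(1-x)^{k-y}+x^{k-y}(1-x)^y$ and $e_y=e_{n,y}$. In the determinants below, rows are indexed by points and columns by functions. The second occurrence of a repeated point stands for a row of derivatives.

\begin{lemma}\label{lem:tp}
Consider nondecreasing lists of points of $(0,1/2]$ in which $1/2$ occurs at most once and every other point at most twice. On such lists, all minors of $(e_1,\dots,e_{\lfloor n/2\rfloor})$ are positive, and all minors of $(G,e_1,\dots,e_{\lfloor n/2\rfloor})$ are nonnegative.
\end{lemma}
\begin{proof}
We have $e_y(x)=2(x(1-x))^{n/2}\cosh(uv)$, where $u=n/2-y$ and $v=-\logit x$ are nonnegative and decrease in $y$ and $x$, respectively. Apply the Cauchy--Binet formula to $\cosh(uv)=\sum_ku^{2k}v^{2k}/(2k)!$. This gives a sum of nonnegative products of generalized Vandermonde determinants, and the first product is positive.

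For the second claim, fix $M>n$ and put $G_k=\sum_{k\le i<M}e_{i+1,1}/i$. Then
\[
G_k=G_{k+1}+e_{k+1,1}/k,\qquad e_{k,y}=e_{k+1,y}+e_{k+1,y+1},
\]
and the last sum equals $2e_{k+1,y}$ when $y=k/2$. So the system $(G_k,e_{k,1},\dots,e_{k,\lfloor k/2\rfloor})$ is obtained from the system with index $k+1$ by a nonnegative bidiagonal matrix. This operation preserves total nonnegativity. Start from $G_M=0$, descend to $k=n$, and let $M\to\infty$, so that $nG_n\to G$.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Flatness of the Optimal Output Distribution}
The first result controls the ratio $Q^*(y)/R_y=1+f(y)$.

\begin{theorem}\label{thm:flat}
Fix $\alpha\in(0,1)$. Uniformly over real $y\in[n^\alpha,n-n^\alpha]$,
\[
|f(y)|\le\exp\big(-(\tfrac12-o(1))\Lambda_y\big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-flat}.
\end{proof}

\subsection{An Upper Bound on the Support Size}
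Our nearly optimal inputs will copy $P^*$ near the endpoints. To count their atoms we need the following bound.

\begin{theorem}\label{thm:upper}
We have $|\supp P^*|\le\big(\frac38(3\pi^2/4)^{1/3}+o(1)\big)n^{2/3}$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-upper}.
\end{proof}

\subsection{The Support Size at Every Vanishing Gap}

\begin{theorem}\label{thm:main}
Let $\varepsilon=\varepsilon_n\ge0$ tend to $0$, and put $\ell=\min\{\log(1/\varepsilon),\ell^*\}$, with $\log(1/0)=\infty$. Then
\begin{equation}\label{eq:main}
K_\varepsilon(n)\sim\frac{\sqrt n}{2\pi}\int_0^\pi\sqrt{\min\{\Lambda(\theta),\ell\}}\,d\theta=\frac12\sqrt{n\ell}-\frac{\ell^2}{6\pi^2}.
\end{equation}
Moreover, fix an interval of angles $\cI\subset[0,\pi]$. Every input with $I(P)\ge C(n)-\varepsilon$ satisfies
\begin{equation}\label{eq:local}
|\supp P\cap\cI|\ge(1-o(1))\frac{\sqrt n}{2\pi}\int_\cI\sqrt{\min\{\Lambda(\theta),\ell\}}\,d\theta .
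\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-main}.
\end{proof}

Several consequences follow.
\begin{itemize}
\item If $\varepsilon\to0$ and $\log(1/\varepsilon)=o(n^{1/3})$, then $K_\varepsilon(n)\sim\frac12\sqrt{n\log(1/\varepsilon)}$. Thus, for $\sqrt n\ll K\ll n^{2/3}$, the best $K$-point input has gap $\exp(-(4+o(1))K^2/n)$.
\item For $\varepsilon\asymp1/\log n$ we get $K_\varepsilon(n)\sim\frac12\sqrt{n\log\log n}$. So the order in \cite[Thm.~4]{BFBD} is exactly what a gap of this size forces.
\item If $\log(1/\varepsilon)\ge(1-o(1))\ell^*$, and in particular if $\varepsilon=0$, then $K_\varepsilon(n)\sim\frac38(3\pi^2/4)^{1/3}n^{2/3}$. This agrees with the Gaussian law of~\cite{Li,Counting} at Fisher length $2A=\pi\sqrt n$. If instead $\log(1/\varepsilon)\le(1-c)\ell^*$, a positive fraction of the mass points can be saved.
\item For inputs with gap at most $\varepsilon$ and $(1+o(1))K_\varepsilon(n)$ atoms, \eqref{eq:local} is asymptotically an equality. It therefore gives the distribution of their atoms.
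\item The statements are asymptotic. We give no rate for the $o(1)$ terms.
\end{itemize}

\section{Local Best Approximation by Finite Binomial Mixtures}\label{sec:approx}
The two theorems of this section show that squared error $e^{-\ell}$ costs $\sqrt{n\ell}/(2\pi)$ atoms per unit angle.

\begin{theorem}\label{thm:lowapp}
Fix a compact interval $\cI\subset(0,\pi)$ of length $|\cI|>0$. Let $\omega\to\infty$ with $\omega=O(n^{1/6})$. Suppose that $\sum|Q_P(y)-R_y|\le e^{-\omega^2/2}$, where the sum is over the integers with angle in $\cI$. Then
\[
|\supp P\cap\cI|\ge(1-o(1))\,\omega\sqrt n\,|\cI|/(2\pi).
\]
\end{theorem}
\begin{proof}
We may assume that $\supp P\cap\cI$ is finite. On $\cI$ we have $\sigma\asymp\sqrt n$ and $R_y\asymp1/n$. Call a real number $y_1$, with $\sigma=\sigma(y_1)$, \emph{good} if the window $|y-y_1|\le2\omega^2\sigma$ has its angles in $\cI$ and
\[
\sigma^{-1}\sum_{|y-y_1|\le2\omega^2\sigma}|f_P(y)|\le\omega^3e^{-\omega^2/2}.
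\]
By Markov's inequality, the angles of good points fill $\cI$ up to measure $o(1)$. Fix a good point and put $\mathsf f(u)=f_P(y_1+\sigma u)$.

Every unit interval of $u$ in the window contains a point where $|\mathsf f|\le1/2$. By \eqref{eq:semi}, $\mathsf f=O(1)$ for $|u|\le\frac32\omega^2$, and so \eqref{eq:growth} applies there.

Interpolate $f_P$ at the $2D$ integers nearest to a real $y$, where $D=\lceil\omega^2\rceil$. The Lagrange coefficients are at most $D!^2/(D!(D-1)!)=D$ in modulus. Cauchy's estimate on discs of radius $\sigma$ bounds the remainder by $O((D/\sigma)^{2D})$, and $D/\sigma\to0$. Therefore
\[
\int_{-\omega^2}^{\omega^2}|\mathsf f(u)|\,du\le e^{-\omega^2/2+o(\omega^2)}.
\]
Apply Lemma~\ref{lem:band} to $p(z)=\mathsf f(z)e^{-z^2/\omega}$ with $V=\omega^2$ and $\Omega=\omega$. By \eqref{eq:growth} we may take $\epsilon=e^{-\omega^2/2+o(\omega^2)}$. Together with \eqref{eq:p0}, this gives
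\begin{equation}\label{eq:imag}
|\mathsf f(\ii\tau)|\le\exp\big(-\omega^2/2+\omega|\tau|+o(\omega^2)\big),\qquad|\tau|\le\omega-1 .
\end{equation}

Let $\Pi$ be the image of the measure $x^{y_1}(1-x)^{n-y_1}dP(x)/r(y_1)$ under $v=\sigma(\logit x-\logit\frac{y_1}n)$. Its Fourier transform is
\[
\hat\Pi(\tau)=e^{-\ii\tau\sigma\logit(y_1/n)}\frac{r(y_1+\ii\sigma\tau)}{r(y_1)}\,\big(1+\mathsf f(\ii\tau)\big).
\]
By \eqref{eq:stirling}, the factor before the parenthesis is $\exp(-(1+o(1))\tau^2/2+o(1))$ for $|\tau|\le\omega$. Fix $\eta\in(0,1)$ and put $T=(1-\eta)\omega$. For $|\tau|\le T$, \eqref{eq:imag} shows that $\mathsf f$ contributes at most $e^{-\eta^2\omega^2/2+o(\omega^2)}$ to $\hat\Pi(\tau)$. Hence $\Pi$ converges weakly to the standard normal law, whose density we call $\phi$, and $\int_{-T}^T|\hat\Pi(\tau)-e^{-\tau^2/2}|d\tau\to0$.

The Fej\'er kernel is nonnegative. So, uniformly in $v$,
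\[
T\,\Pi(\{v\})\le\int_{-T}^T\Big(1-\frac{|\tau|}T\Big)\hat\Pi(\tau)e^{-\ii\tau v}d\tau=2\pi\phi(v)+o(1).
\]
The number of atoms with $|v|\le1$ is thus at least
\[
\int_{-1}^1\frac{T\,d\Pi(v)}{2\pi\phi(v)+o(1)}=(1-o(1))\frac T\pi .
\]
The angles of these atoms are within $(1+o(1))n^{-1/2}$ of the angle of $y_1$. Integrate over the good angles, and let $\eta\to0$.
\end{proof}

For a signed measure $\Delta$ put $\|\Delta\|_*^2=\sum_yQ_\Delta(y)^2/Q^*(y)$.

\begin{theorem}\label{thm:upapp}
Fix an interval $\cI\subset[0,\pi]$ of positive length and $\eta>0$. Let $\ell\to\infty$ with $\ell=O(n^{1/3})$, and let $\mu$ be the restriction of $P^*$ to $\cI$. For large $n$ there is a nonnegative measure $\mu'$ on $\overline\cI$, with the same mass as $\mu$, such that
\[
|\supp\mu'|\le(1+\eta)\sqrt{n\ell}\,|\cI|/(2\pi),\qquad\|\mu'-\mu\|_*^2=o(e^{-\ell}).
\]
If twice as many atoms are allowed, one can also require $\supp\mu'\subset\supp P^*$.
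\end{theorem}
\begin{proof}
Fix a small $\gamma>0$. Put $k_0=(1+\gamma)\sqrt{(n+1)\ell}$ and $M=\lceil(1+\gamma)^2k_0|\cI|/(2\pi)\rceil$. Let $\mathcal T$ be the space of trigonometric polynomials in $\theta$ of period $(1+\gamma)|\cI|$ and degree at most $M$. It is a Chebyshev system of dimension $2M+1$ on $\overline\cI$. Hence some nonnegative $\mu'$ with at most $M+1$ atoms has the same integrals as $\mu$ on $\mathcal T$ \cite[Ch.~II]{KS}. Alternatively, Carath\'eodory's theorem gives such a $\mu'$ with at most $2M+1$ atoms, all in $\supp\mu$. For small $\gamma$ these counts are as claimed. Put $\Delta=\mu'-\mu$.

Let $\chi$ be the indicator of the interval concentric with $\cI$ of length $(1+\gamma)|\cI|$, convolved with a Gaussian density of variance $1/k_0$. Its translates by the period sum to $1$, and $\chi=1-O(e^{-ck_0})$ on $\overline\cI$. For $|k|\le k_0$, periodize $e^{\ii k\theta}\chi(\theta)$. The Fourier coefficient at frequency $\xi$ is $O(e^{-(\xi-k)^2/(2k_0)})$. After truncation, we see that $e^{\ii k\theta}$ is within $O(e^{-ck_0})$ of an element of $\mathcal T$, uniformly on $\overline\cI$. Thus
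\begin{equation}\label{eq:lowfreq}
\hat\Delta_k:=\int e^{\ii k\theta}d\Delta=O(e^{-ck_0}),\qquad|k|\le k_0 .
\end{equation}

Test $\Delta$ against translates of the Fej\'er kernel of degree $\lfloor\sqrt n\rfloor$. By \eqref{eq:lowfreq}, $\mu'$ inherits the local mass bound in \eqref{eq:known}. Poisson summation then gives $\sum_ke^{-\gamma k^2/(n+1)}|\hat\Delta_k|^2=O(1)$. By Lemma~\ref{lem:bdd} and \eqref{eq:parseval},
\[
\|\Delta\|_*^2=O\big(k_0e^{-ck_0}+e^{-(1-\gamma)k_0^2/(n+1)}\big).
\]
This is $o(e^{-\ell})$, because $k_0\ge\sqrt n$ and $(1-\gamma)(1+\gamma)^2>1$.
\end{proof}

\section{Proofs}\label{sec:proofs}
Auxiliary symbols are local to each subsection.

\subsection{Proof of Theorem~\ref{thm:flat}}\label{sec:pf-flat}
We examine $f$ near a point where it decays too slowly. There it is nearly band-limited, and the KKT conditions force an inequality between two of its autocorrelations that the band limit forbids.

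\emph{Step 1: reduction to a maximum point.}
Fix $\lambda\in(0,1)$ and put $y_0=n^{\alpha/2}$. Define $\varphi$, symmetric about $n/2$, by
\[
\varphi(y)=\lambda\int_0^y\frac{d\Lambda_t}{dt}\min\Big\{1,\frac{n/2-t}{(1-\lambda)n}\Big\}dt,\qquad y\le n/2 .
\]
Then $c_\lambda\Lambda_y\le\varphi(y)\le\lambda\Lambda_y$, where $c_\lambda>0$ and $c_\lambda\to1$ as $\lambda\to1$. Also, $\varphi'$ is continuous and $\sigma(y)^2\varphi''(y)=O(\sigma(y)^{-4/3})$ piecewise. We will show that
\begin{equation}\label{eq:claim}
\max_{y_0\le y\le n-y_0}|f(y)|e^{\varphi(y)/2}=O(e^{\varphi(2y_0)/2})
\end{equation}
in two cases:
\begin{itemize}
\item[(i)] $\lambda$ is a sufficiently small absolute constant;
\item[(ii)] $\lambda<1$ is arbitrary, and $f\to0$ uniformly on $[y_0,n-y_0]$.
\end{itemize}
This suffices. Indeed, $\varphi(2y_0)=o(\Lambda_y)$ on $[n^\alpha,n-n^\alpha]$. So case (i), used with $\alpha/2$ in place of $\alpha$, supplies the hypothesis of case (ii). Case (ii) with $\lambda\to1$ then gives the theorem.

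If \eqref{eq:claim} fails, then by Lemma~\ref{lem:bdd} and symmetry, along a subsequence the maximum exceeds $1$ and is attained at some $y_1\in[2y_0,n/2]$. Put
\[
\sigma=\sigma(y_1),\quad\delta=|f(y_1)|,\quad\Omega=\sqrt{\Lambda_{y_1}},\quad a=\sigma\varphi'(y_1),\quad H=\sigma^{2/5},\quad U=\sigma^{3/4}.
\]
Then $\sigma\ge n^{\alpha/4}$ and $\Omega\asymp\sigma^{1/3}$. By the choice of $y_1$ and by \eqref{eq:Lprime},
\begin{equation}\label{eq:aO}
\delta\ge e^{-\lambda\Omega^2/2},\qquad0\le a\Omega\le\lambda\pi .
\end{equation}
Call a quantity \emph{negligible} if it is $O(e^{-c\sigma^{7/10}})$. Such a quantity is $o(\delta^2n^{-k})$ for every fixed $k$. Note that $U^2/H^2=\sigma^{7/10}$ and $a^2H^2=o(\Omega^2)$.

We use the coordinates $u=(y-y_1)/\sigma$ and $v=\sigma(\logit x-\logit\frac{y_1}n)$. Write $x_v$ for the input with coordinate $v$, and $\mathsf f(u)=f(y_1+\sigma u)$.

\emph{Step 2: band limitation.}
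Let $p(z)=\mathsf f(z)\exp(az/2-z^2/(4H^2))$. Maximality at $y_1$ and the bound on $\varphi''$ give
\begin{equation}\label{eq:preal}
|p(u)|\le\delta e^{-u^2/(5H^2)},\qquad-2U\le u\le2U .
\end{equation}
By \eqref{eq:growth}, Lemma~\ref{lem:band} applies with $V=2U$ and $\epsilon=e^{-(1/2-o(1))\Omega^2}$. Using \eqref{eq:aO}, we get
\begin{equation}\label{eq:pp0}
|p(z)-p_0(z)|\le\delta e^{-c\Omega^2},\qquad|\re z|\le U+1,\quad|\im z|\le1 .
\end{equation}
Since $|p(0)|=\delta$, \eqref{eq:p0} gives $\delta^2=O(\Omega\|p_0\|_2^2)$. Since $\|p_0\|_2\le\|p\|_{L^2[-V,V]}$, the bounds \eqref{eq:preal} and \eqref{eq:pp0} also give
\begin{equation}\label{eq:tail}
\int_{|u|>H\log n}p_0(u)^2du=o(\|p_0\|_2^2).
\end{equation}

\emph{Step 3: two tests of the KKT conditions.}
Fix $\gamma>0$ with $(1+\gamma)\lambda<1$, and put $\beta=\gamma a$. For $j\in\{0,1\}$ define
\[
W_j(v)=\exp\Big((a+j\beta)v-\frac{v^2}{2H^2}-\frac{jv^2}\sigma\Big),\qquad
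S_j(\mu)=\sum_{y=1}^{n-1}F(y)e^{-j\beta u}\int b_yW_j\,d\mu .
\]
Exponential tilting gives $b_y(x_v)e^{-\beta u}=Z(v)b_y(x_{v-\beta})$, where
\[
\log Z(v)=-\int_0^\beta\bar u(v-t)\,dt,\qquad\bar u(v)=(nx_v-y_1)/\sigma .
\]
For $v\le0$ we have $\bar u'(v)\le1$, because $y_1\le n/2$. For $v\ge0$ we have $\bar u'(v)\ge e^{-v/\sigma}$. Thus $\bar u(v)\ge v-v^2/(2\sigma)$ for all $v$, and $\log Z(v)\le-\beta v+o(1)(1+v^2/\sigma)$. Since $\beta^2\sigma/H^4\to0$, completing the square yields
\begin{equation}\label{eq:W}
W_1(v)Z(v)\le(1+o(1))W_0(v-\beta)\qquad\text{uniformly in }v\in\mathbb R .
\end{equation}
By Lemma~\ref{lem:kkt},
\[
S_0(\mu)=\int W_0(v)\,(g-G)(x_v)\,d\mu,\qquad S_1(\mu)=\int W_1(v)Z(v)\,(g-G)(x_{v-\beta})\,d\mu .
\]
The weights are negligible for $|v|\ge U/2$. On $|v|\le U$, the function $G$ is negligible, and by Lemma~\ref{lem:ref} the density of $\mu_0$ in $v$ is constant up to a factor $1+o(1)$.

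Recall that $g\ge0$, with equality on $\supp P^*$. Fix $\eta>0$. Up to negligible errors, we obtain
\[
S_0(P^*)=0,\qquad S_1(P^*)\ge0,\qquad S_0(\mu_0)\ge0,\qquad S_1(\mu_0)\le(1+\eta)S_0(\mu_0).
\]
Hence $\nu=P^*-\mu_0$ satisfies, again up to negligible errors,
\begin{equation}\label{eq:tests}
S_0(\nu)\le0,\qquad(1+\eta)S_0(\nu)-S_1(\nu)\le0 .
\end{equation}

\emph{Step 4: evaluation of the tests.}
We claim that
\begin{equation}\label{eq:eval}
\pi\sqrt n\,S_j(\nu)=\int_{|u|\le H\log n}w(\lfloor y_1+\sigma u\rfloor)\,p_0(u)\,p_0(u+a+j\beta)\,du+o(\|p_0\|_2^2).
\end{equation}
The terms of $S_j(\nu)$ with $|u|>U$ have negligible sum. For $|v|\le U/2$ this follows from the Chernoff bound, and for $|v|>U/2$ from the size of $W_0$ and $W_1Z$.

Let $|u|\le U$. With $\mathcal N$ standard normal, put $\zeta=(\log W_j)'(u)+\ii\mathcal N\sqrt{-(\log W_j)''}$. Then $W_j(v)=W_j(u)\E e^{\zeta(v-u)}$. Since $m_\nu=rf$, it follows that
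\[
\int b_yW_j\,d\nu=R_yW_j(u)\,\E[\mathsf f(u+\zeta)\,\Xi],\qquad
\Xi=e^{-\zeta(u+\sigma\logit(y_1/n))}\frac{r(y+\sigma\zeta)}{r(y)} .
\]
On the event $|\mathcal N|\le U/H$ we have $\zeta=o(1)$, and \eqref{eq:stirling} gives $\log\Xi=O(|\zeta|(1+u^2)/\sigma+|\zeta|^2)$. The complementary event contributes negligibly. Indeed, $|m_\nu(z)|\le(m_{P^*}+r)(\re z)$ bounds $|\mathsf f(u+\zeta)\Xi|$ by $O(e^{u^2/\sigma})$, and $e^{-j\beta u}W_j(u)e^{u^2/\sigma}\le e^{a^2H^2}$.

So, up to a negligible error, the $y$th term of $S_j(\nu)$ equals
\[
\frac{w(y)}{\pi\sqrt n\,\sigma}\,\E\Big[p(u)\,p(u+\zeta)\,e^{o(1)+O(u^2/\sigma)};\ |\mathcal N|\le U/H\Big].
\]
By \eqref{eq:p0} and \eqref{eq:pp0}, $|p(u+\zeta)|=O(\sqrt\Omega\,e^{|\mathcal N|}\|p_0\|_2)$. With \eqref{eq:preal}, this shows that the part where $|u|>H\log n$ or $|\mathcal N|>\log n$ contributes $o(\|p_0\|_2^2)$ to $\sqrt n\,S_j(\nu)$.

On the remaining part, $u^2/\sigma=o(1)$ and $\zeta=a+j\beta+o(1/\Omega)$. Replace $p$ by $p_0$ using \eqref{eq:pp0}. The mesh $1/\sigma$ of the sum is also $o(1/\Omega)$. By \eqref{eq:bern} and the Cauchy--Schwarz inequality, we may therefore replace $\zeta$ by $a+j\beta$ and the sum by an integral. This proves \eqref{eq:eval}.

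\emph{Step 5: contradiction.}
In case (i), use $w\asymp1$ together with \eqref{eq:bern}, \eqref{eq:aO} and \eqref{eq:tail}. They give $\pi\sqrt n\,S_0(\nu)\ge(c-O(\lambda)-o(1))\|p_0\|_2^2$, with absolute constants. For small $\lambda$ this contradicts the first inequality in \eqref{eq:tests}.

In case (ii), $w\to1$. Plancherel's theorem, \eqref{eq:tail} and the second inequality in \eqref{eq:tests} give
\[
\int_{-\Omega}^\Omega|\hat p_0(\xi)|^2\big[(1+\eta)\cos a\xi-\cos((1+\gamma)a\xi)\big]d\xi\le o(\|p_0\|_2^2).
\]
Here $|a\xi|\le\lambda\pi$. Since $(1+\gamma)\lambda<1$, we have $\cos t>\cos((1+\gamma)t)$ on $(0,\lambda\pi]$. So for small fixed $\eta$ the bracket is bounded below by a positive constant. This contradiction proves \eqref{eq:claim}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Let $x_1<\dots<x_J$ be the atoms of $P^*$ in $(0,1/2)$, with angles $\theta_1,\dots,\theta_J$. Then $|\supp P^*|\le2J+3$.

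Restrict $P^*-\mu_0$ to $(0,1)$ and let $\bar\nu$ be its image under $x\mapsto\min\{x,1-x\}$. In this subsection, sums over $y$ run over $1\le y\le n/2$. Put $\iota_y=1$ for $y<n/2$ and $\iota_{n/2}=1/2$. Lemma~\ref{lem:kkt} becomes
\begin{equation}\label{eq:fold}
g=G+\sum_ya_ye_y\int e_y\,d\bar\nu,\qquad a_y=\iota_y\binom ny\frac{w(y)}{2r(y)}>0 .
\end{equation}
We first prove a comparison principle for this equation.

\begin{prop}\label{prop:comp}
Let $1\le j\le q\le J$. On $(0,1/2]$, let $\tilde\mu$ be a finitely supported nonnegative measure and $\tilde\rho$ a bounded nonnegative function. Let $\tilde a_y\ge0$. Assume that:
\begin{itemize}
\item[(a)] $\tilde a_y/a_y$ is nondecreasing, and at least $2q$ of the $\tilde a_y$ are positive;
\item[(b)] $\tilde\rho(x)-\tilde\rho(x_j)$ has the strict sign of $x-x_j$;
\item[(c)] the function $\tilde g=\sum_y\tilde a_ye_y\int e_y\,(d\tilde\mu-\tilde\rho\,dx)$ has zeros $z_1<\dots<z_{2q}<1/2$ with $z_{2i-1}\ge x_i$ for all $i\le q$.
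\end{itemize}
Then $\tilde\mu$ has at least $q-j$ atoms in $(x_j,1/2)$.
\end{prop}
\begin{proof}
Suppose not. Choose $q-j-1$ points of $(x_j,1/2)$ that include all these atoms. Let $\mathcal Z$ be the ordered list that contains each of these points twice, each of $x_1,\dots,x_{j-1}$ twice, and $x_j$ and $1/2$ once. It has length $2q-2$. For increasing $(2q-1)$-tuples $\by$ put
\[
D_\by(x)=\det[e_\by](x,\mathcal Z),\quad
E_\by=\det[G,e_\by](x_1,x_1,\dots,x_q,x_q),\quad
\tilde E_\by=\det[G,e_\by](z_1,\dots,z_{2q}).
\]
With $a_\by=\prod_{y\in\by}a_y$, and similarly for $\tilde a_\by$, define
\[
h=\sum_\by E_\by a_\by D_\by,\qquad\tilde h=\sum_\by\tilde E_\by\tilde a_\by D_\by .
\]
By Lemma~\ref{lem:tp} all the coefficients are nonnegative. Each sum has a positive coefficient, because any $2q$ of the columns $e_y$ form a basis and the column $G$ is nonzero. Hence $h$ and $\tilde h$ vanish on $\mathcal Z$. Off $\mathcal Z$, both are positive to the left of $x_j$ and negative to its right.

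Let $T(s,t)=\sum_ya_ye_y(s)e_y(t)$. By the Cauchy--Binet formula,
\[
h(x)=\det[G,\ T(\cdot,x),\ T(\cdot,\mathcal Z)](x_1,x_1,\dots,x_q,x_q).
\]
By \eqref{eq:fold}, integration against $\bar\nu$ turns the second column into $g-G$. This column equals $-G$, because $g=g'=0$ at each $x_i$. So $\int h\,d\bar\nu=0$. In the same way, (c) gives $\int\tilde h\,(d\tilde\mu-\tilde\rho\,dx)=0$. Now $h\le0$ at the atoms of $P^*$ in $(0,1/2]$, and $\tilde h\ge0$ at the atoms of $\tilde\mu$. Therefore
\begin{equation}\label{eq:two}
\int_0^{1/2}h\rho\,dx\le0\le\int_0^{1/2}\tilde h\tilde\rho\,dx .
\end{equation}

Let $x<x'$. Inequality \eqref{eq:mtp} extends to repeated points by a limit. With (a) and (c), it gives
\[
E_\by a_\by|D_\by(x')|\cdot\tilde E_{\by'}\tilde a_{\by'}|D_{\by'}(x)|\le
E_{\by\wedge\by'}a_{\by\wedge\by'}|D_{\by\wedge\by'}(x)|\cdot\tilde E_{\by\vee\by'}\tilde a_{\by\vee\by'}|D_{\by\vee\by'}(x')| .
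\]
The four functions theorem yields $|h(x')\tilde h(x)|\le|h(x)\tilde h(x')|$. Thus $\tilde h/h$ is positive and nondecreasing off $\mathcal Z$. The function $1/\rho$ is nondecreasing by Lemma~\ref{lem:ref}. By (b), there is then a number $c>0$ such that $\tilde h\tilde\rho/(h\rho)$ is less than $c$ to the left of $x_j$ and greater than $c$ to its right. So $\tilde h\tilde\rho<c\,h\rho$ almost everywhere, contradicting \eqref{eq:two}.
\end{proof}

We apply the proposition twice, first away from $x=1/2$ and then near it.

\emph{Step 1: a family of lattices.}
Fix $\eta\in(0,1/10)$ and put
\[
s=\lceil n^{\eta/10}\rceil,\quad N=n-2s,\quad\tau=n^{-1/3}\log^2n,\quad\theta_-=\frac{n^{-1/3}}{\log n},\quad\theta_+=\frac\pi2-n^{-1/5}.
\]
Let $S(\theta)=\sin2\theta\,(\sin^22\theta+\tau^2)^{-(1+\eta)/2}$. For a parameter $t\in[0,\sqrt n]$ define
\[
\Phi(\theta)=\gamma_nn^{2/3}\int_0^\theta\Big(\eta+\frac{3\pi}2(1+\eta)\int_0^\xi S\Big)^{1/3}d\xi+t\sin2\theta .
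\]
Here $\gamma_n\to1$ is chosen so that $\Phi(\pi/2)=2\pi L$ for an integer $L$. The function $\Phi$ is odd, and $\Phi(\pi-\theta)=4\pi L-\Phi(\theta)$. All estimates below are uniform in $t$.

Write $d_\theta=|\sin2\theta|+\tau$. For real $\theta$ and $|\xi|\le\tau/10$ we have $\re(\sin^22(\theta+\ii\xi)+\tau^2)\asymp d_\theta^2$. So $\Phi$ is analytic in this strip, and there
\begin{equation}\label{eq:Phi}
\Phi'(\theta+\ii\xi)\sim\Phi'(\theta)\asymp n^{2/3},\qquad\Phi''(\theta+\ii\xi)=O(n^{2/3}d_\theta^{-\eta})=O(n^{(2+\eta)/3}).
\end{equation}
Define $v=v(\theta)$ by $N\tanh(v/2)=\Phi'(\theta)$, so that $v\sim2\Phi'(\theta)/n\asymp n^{-1/3}$. On $[0,\pi/2]$ define an amplitude $\mathcal A>0$ and a phase $\Psi$ by
\begin{align*}
\mathcal A(\theta)&=2\cosh^{2N}(v/2)\,|\sin(\theta+\ii v)|^{2s+2}\,e^{-\im\Phi(\theta+\ii v)},\\
\Psi(\theta)&=\re\Phi(\theta+\ii v)+(2s+2)\arg\sin(\theta+\ii v).
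\end{align*}
We have $v'=O(|\Phi''|/n)$ and
\begin{equation}\label{eq:small}
v\sup|\Phi''|+s/v=o(\sqrt n).
\end{equation}
Differentiation and Taylor expansion, using \eqref{eq:Phi}, therefore give
\begin{equation}\label{eq:AP}
\mathcal A\le e^{-cn^{1/3}},\qquad(\log\mathcal A)'=o(\sqrt n),\qquad\Psi'\asymp n^{2/3},\qquad\Phi-\Psi=O(n^{\eta/3}).
\end{equation}
By symmetry, $\Psi(\pi/2)=2\pi L$.

The lattice is designed so that its phase lag exceeds half a period:
\begin{equation}\label{eq:lag}
\Phi-\Psi\ge\pi+2\eta\qquad\text{on }[\theta_-,\theta_+].
\end{equation}
To see this, note that $S\ge c\,d_\theta^{-\eta}/\log^3n$ on this interval, and that $v^2\Phi''/2\sim\pi(1+\eta)S$. Cauchy's estimate bounds the fourth-order Taylor remainder of $\Phi(\theta+\ii v)$ by $O(d_\theta^{-\eta}/\log^4n)=o(S)$. Also $0\le\arg\sin(\theta+\ii v)\le v\cot\theta$. Hence
\[
\Phi-\Psi\ge(\pi(1+\eta)-o(1))S-(2s+2)v\cot\theta .
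\]
For $\theta\ge n^{-1/4}$, we have $S\ge1-o(1)$ and the last term is $o(1)$. For $\theta\le n^{-1/4}$, we have $S\ge n^{\eta/5}$ and the last term is $O(s\log n)$. This proves \eqref{eq:lag}.

\emph{Step 2: the comparison data.}
Put $\tilde a_y=\iota_y\binom{2N}{2(y-s)}$, which is zero for $y<s$. We have $r(y+1)/r(y)=e^{\psi(y+1)-\psi(n-y)}$. So for $s\le y\le n/2-1$, the increment of $\log(\tilde a_y/a_y)$ from $y$ to $y+1$ equals
\[
\chi(n-y)-\chi(y+1)-\log\frac{w(y+1)}{w(y)},\qquad\chi(z)=\log\frac{(z-s)(z-s-\frac12)}z-\psi(z).
\]
Here $\chi'(z)\ge\frac2{z-s}-\frac2{z-1}\ge n^{-2}$. The term involving $w$ is $o(n^{-2})$ by Theorem~\ref{thm:flat}. So (a) holds for every $q=O(n^{2/3})$.

Let $\epsilon(\theta)=\cos(\eta/2)\mathcal A(\theta)\sin^{-2s-2}\theta$ on $[\theta_-,\pi/2]$, and $\epsilon=0$ on $[0,\theta_-)$. Extend it to an even $\pi$-periodic function. On the circle $\mathbb R/2\pi\mathbb Z$ consider the two measures
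\[
\sum_{\Phi(\theta)\in2\pi\mathbb Z}\frac{2\pi\sin^2\theta}{\Phi'(\theta)}\,\delta_\theta=\sin^2\theta\sum_{k\in\mathbb Z}e^{\ii k\Phi(\theta)}d\theta
\qquad\text{and}\qquad\sin^2\theta\,(1-\epsilon(\theta))\,d\theta ,
\]
where the equality is Poisson summation. Let $\tilde\mu$ and $\tilde\rho\,dx$ be their images under $\theta\mapsto\min\{x,1-x\}$, with $x=\sin^2(\theta/2)$.

The density $\tilde\rho$ is proportional to $(1-\epsilon(\theta))\sin\theta$. By \eqref{eq:AP}, both $\epsilon$ and its piecewise derivative are $O(e^{-cn^{1/3}})$. Hence (b) holds whenever $\theta_j\in[2\theta_-,\theta_+]$.

\emph{Step 3: the zeros of $\tilde g$.}
If $x$ and $x'$ have angles $\theta$ and $\theta'$, the binomial theorem gives
\[
\sum_{k=0}^N\binom{2N}{2k}(xx')^k\big((1-x)(1-x')\big)^{N-k}=\frac12\Big(\cos^{2N}\frac{\theta-\theta'}2+\cos^{2N}\frac{\theta+\theta'}2\Big).
\]
Let $\mathcal V$ denote convolution on the circle with the probability density proportional to $\cos^{2N}(u/2)$. It follows that $\tilde g$ is a positive function times
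\begin{equation}\label{eq:conv}
\mathcal V\Big[\sin^{2s+2}(\cdot)\Big(\epsilon+\sum_{k\ne0}e^{\ii k\Phi}\Big)\Big](\theta).
\end{equation}

Let $\theta\in[2\theta_-,\pi/2]$. Since $(\log\mathcal A)'=o(\sqrt n)$ and $\sqrt n\,\theta_-\to\infty$, the term $\epsilon$ contributes $(\cos(\eta/2)+o(1))\mathcal A(\theta)$.

For $k=1$, move the contour to $\theta+\ii v+u$, $|u|\le\pi$, with $v=v(\theta)$. The logarithmic derivative of $\cos^{2N}\frac{u+\ii v}2$ at $u=0$ is $-\ii\Phi'(\theta)$, and
\[
\big|\cos^{2N}\tfrac{u+\ii v}2\big|=\big(\cosh^2\tfrac v2-\sin^2\tfrac u2\big)^N\le\cosh^{2N}(\tfrac v2)\,e^{-cnu^2}.
\]
By \eqref{eq:Phi} and \eqref{eq:small}, the logarithm of $\sin^{2s+2}(\cdot)e^{\ii\Phi}$ changes along the contour by $\ii\Phi'(\theta)u+o(\sqrt n|u|+nu^2)$. So the integrand, divided by its value at $u=0$, is $O(e^{-cnu^2})$, and it equals $e^{-Nu^2/4+o(1)}$ when $u=O(n^{-1/2})$. By dominated convergence, the terms $k=\pm1$ together contribute $\mathcal A(\theta)(\cos\Psi(\theta)+o(1))$.

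On the same contour $\im\Phi\ge cn^{1/3}$. So the terms with $k\ge2$, and their conjugates, contribute $o(\mathcal A(\theta))$. Altogether, \eqref{eq:conv} equals
\[
\mathcal A(\theta)\big(\cos\Psi(\theta)+\cos(\eta/2)+o(1)\big).
\]
Consequently $\tilde g$ has two distinct zeros in every interval $\{|\Psi-(2k-1)\pi|<\eta\}$, $k\in\mathbb Z$, that lies in $[2\theta_-,\pi/2]$.

\emph{Step 4: sliding the lattice.}
We show that either $J<L$ or $\theta_L>\theta_+$. Suppose instead that $J\ge L$ and $\theta_L\le\theta_+$.

We need a crude count near zero. By \eqref{eq:gexplicit}, $x(1-x)g''(x)$ is a polynomial with value $-n$ at $0$. By Lemma~\ref{lem:bdd}, its modulus is at most $n^{O(1)}e^{2n|x|}$ for complex $|x|\le1$. Jensen's formula and Rolle's theorem show that the number of $\theta_i\le3\theta_-$ is $O(n\theta_-^2+\log n)=o(n^{2/3}\theta_-)$.

Displaying the parameter $t$, define the continuous function
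\[
\mathcal D(t)=\max_{1\le i\le L}\big[\Psi_t(\theta_i)-(2i-1)\pi+\eta\big].
\]
Taking the first $i$ with $\theta_i>3\theta_-$, and using $\Psi_t'\asymp n^{2/3}$, we find $\mathcal D(t)>\Psi_t(2\theta_-)$. So every maximizing index has $\theta_i\in[2\theta_-,\theta_+]$. On this interval \eqref{eq:AP} gives
\[
\Psi_{\sqrt n}(\theta)-\Psi_0(\theta)=\sqrt n\sin2\theta-O(n^{\eta/3})>2\pi .
\]
Hence $\mathcal D(\sqrt n)>\mathcal D(0)+2\pi$, and we can fix $t$ with $\mathcal D(t)=2\pi d$ for a positive integer $d$.

Let $j$ be a maximizing index for this $t$, and put $q=L-d$. By \eqref{eq:lag},
\begin{equation}\label{eq:touch}
2\pi L>\Phi(\theta_j)\ge\Psi(\theta_j)+\pi+2\eta=2\pi(j+d)+\eta .
\end{equation}
Thus $j<q\le J$. For $i\le q$ we have $\Psi(\theta_i)\le(2(i+d)-1)\pi-\eta$. So Step 3, with $k=i+d$, supplies zeros $z_{2i-1},z_{2i}$ as required in (c).

Proposition~\ref{prop:comp} now gives at least $q-j$ atoms of $\tilde\mu$ in $(x_j,1/2)$. By \eqref{eq:touch}, these atoms have $\Phi=2\pi k$ with $j+d<k<L$. There are only $q-j-1$ such $k$, a contradiction.

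\emph{Step 5: the center.}
Suppose that $J\ge L$. By Step 4, $1-2x_L\le n^{-1/5}$. Take $j=L$ and $q=\min\{J,2L\}$. Let $y_0=\lfloor n/2\rfloor-2q+1$, and now put $\tilde a_y=a_y\mathbf 1\{y\ge y_0\}$ and $\tilde\rho=x(1-x)$.

In the variable $\xi=1-2x$, each $e_y$ with $y\ge y_0$ is $(1-\xi^2)^{y_0}$ times an even polynomial of degree at most $4q-2$. Put $k=y_0+1$. The positive nodes of the $2q$-point Gauss rule for the weight $(1-\xi^2)^k$ therefore carry a measure $\tilde\mu$ for which $\tilde g\equiv0$. Conditions (a)--(c) hold. So the Jacobi polynomial $P_{2q}^{(k,k)}$ has at least $q-L$ zeros in $(0,n^{-1/5})$.

The function $\phi=(1-\xi^2)^{(k+1)/2}P_{2q}^{(k,k)}(\xi)$ satisfies \cite[Sec.~4.24]{Szego}
\[
\phi''+\Big[\frac{1-k^2}{(1-\xi^2)^2}+\frac{(2q+k)(2q+k+1)}{1-\xi^2}\Big]\phi=0 .
\]
The bracket is at most $O(qn)$ for $|\xi|\le1/2$. Sturm's comparison theorem gives $q-L\le1+O(n^{-1/5}\sqrt{qn})=o(n^{2/3})$. Since $L\asymp n^{2/3}$, this forces $J=q=(1+o(1))L$.

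In all cases, then, $|\supp P^*|\le(2+o(1))L$. Letting $n\to\infty$ and then $\eta\to0$,
\[
\frac{2L}{n^{2/3}}\to\frac1\pi\int_0^{\pi/2}\Big(\frac{3\pi\theta}2\Big)^{1/3}d\theta=\frac38\Big(\frac{3\pi^2}4\Big)^{1/3}.
\]
This proves Theorem~\ref{thm:upper}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}
The function $\Lambda$ reaches the level $\ell$ at $\theta_\ell=2\ell^{3/2}/(3\pi\sqrt n)$. So the integral in \eqref{eq:main} equals $\sqrt\ell\,(\pi-\theta_\ell/2)$, which gives the closed form.

\emph{Lower bound.}
Let $I(P)\ge C(n)-\varepsilon$. By \eqref{eq:gap} and Pinsker's inequality, $\sum_y|Q_P(y)-Q^*(y)|\le\sqrt2\,e^{-\ell/2}$. By Theorem~\ref{thm:flat}, the hypothesis of Theorem~\ref{thm:lowapp} then holds on each fixed compact interval $\cI'\subset(0,\pi)$, with
\[
\omega^2=(1-o(1))\min\{\ell,\ \min\nolimits_{\cI'}\Lambda\}.
\]
Exhaust $\cI$ by finitely many disjoint intervals of this kind, so short that $\Lambda$ varies on each by a factor close to $1$. Summing their counts proves \eqref{eq:local}, and hence the lower bound in \eqref{eq:main}.

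\emph{Upper bound.}
Passing to subsequences, we may assume that $\theta_\ell\to\bar\theta\in[0,\pi/2]$. If $\bar\theta=\pi/2$, then $\ell\sim\ell^*$, and $P^*$ has the required size by Theorem~\ref{thm:upper}.

Otherwise $\varepsilon=e^{-\ell}$ for large $n$. Fix $\eta>0$ and $\theta_0\in(\bar\theta,\pi/2)$, and let $\cI=[\theta_0,\pi-\theta_0]$. Form $P$ from $P^*$ by replacing $\mu=P^*|_\cI$ with the measure $\mu'$ of Theorem~\ref{thm:upapp}. Treat the two end intervals as follows.
\begin{itemize}
\item If $\bar\theta>0$, leave $P^*$ unchanged there. Subtracting \eqref{eq:local} with $\varepsilon=0$ from the bound of Theorem~\ref{thm:upper} shows that these intervals contain at most $(1+o(1))\frac{\sqrt n}\pi\int_0^{\theta_0}\sqrt{\Lambda}\,d\theta$ atoms.
\item If $\bar\theta=0$, replace $P^*$ on each of them using the last assertion of Theorem~\ref{thm:upapp}. This takes $O(\theta_0\sqrt{n\ell})$ atoms, all in $\supp P^*$.
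\end{itemize}
In both cases
\[
\D(Q_P\|Q^*)\le\chi^2(Q_P\|Q^*)=\|P-P^*\|_*^2=o(e^{-\ell}).
\]
Since $g$ vanishes on $\supp P^*$, we also have $\int g\,dP=\int g\,d(\mu'-\mu)$.

On a fixed neighborhood of $\cI$ we have $\Lambda\ge(1+c)\ell$. So $|F|\le e^{-\ell/2}$ there, by Theorem~\ref{thm:flat}. An input in $\cI$ produces an output outside this neighborhood with probability $O(e^{-cn})$, and $G=O(e^{-cn})$ on $\cI$. Lemmas~\ref{lem:kkt} and~\ref{lem:bdd} and the Cauchy--Schwarz inequality give
\[
\int g\,dP\le e^{-\ell/2}\|\mu'-\mu\|_*+O(e^{-cn})=o(e^{-\ell}).
\]
By \eqref{eq:gap}, $I(P)\ge C(n)-\varepsilon$ for large $n$. Count the atoms of $P$, and let $\theta_0\downarrow\bar\theta$ and $\eta\downarrow0$. This gives the upper bound in \eqref{eq:main}. \qed

\section{Conclusion}\label{sec:concl}
We found the first-order number of mass points needed to come within any vanishing gap $\varepsilon$ of the capacity of the binomial channel. Their density in the angle is the smaller of two quantities: $\sqrt{n\log(1/\varepsilon)}/(2\pi)$, set by the required accuracy, and $\sqrt{n\Lambda(\theta)}/(2\pi)$, the density of the exact optimizer.

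Three questions are left open. The first is the sharp constant for a fixed $\varepsilon>0$. The second is a version of \eqref{eq:main} with explicit error terms. The third is whether the same crossover holds for the Gaussian and Poisson channels.

\end{document}
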